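# Shadow Your Flow: Dimension-Free Backward Stability and Optimality of Euler Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flow matching models are sampled with a few dozen Euler steps, in dimensions where general error bounds are vacuous. Those bounds require a budget that grows with dimension, or contain an exponentially large stability constant. We show that both obstacles disappear when the error is measured on the initial noise. For the exact velocity field, with no smoothness or convexity assumption on the data, the $B$-step Euler sampler reproduces each sample of the continuous flow exactly once the seed is moved by $\widetilde O(\sqrt I/B)$ in root mean square. Here $I$ is the mutual information between the data and its terminal noisy version. For bounded data we also prove the converse: every Euler sample is the exact sample of a nearby seed, with a relative perturbation of order $1/B$ in every dimension. Finally, we show that this guarantee is minimax optimal in the few-step regime. No higher-order, multistep, adaptive, or randomized solver improves on Euler by more than a constant factor, even with exponentially accurate evaluations.

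## 1 Introduction

Flow matching generates data by integrating a velocity field from a Gaussian seed [2, 3]. Each evaluation of the field is expensive, so the integration is often done with a small budget $B$ of Euler steps. Gupta, Lim, Yu, and Erichson [1] ask where these steps should be placed. Their sampler, SharpEuler, places them according to the acceleration of calibration trajectories, which determines the local truncation error.

Passing from local errors to the final sample requires stability. In [1] this is Assumption (A4), which bounds the final error by a constant times the accumulated acceleration. For data of radius $R$ and terminal noise level $\sigma$, Grönwall's inequality gives a constant exponential in $R^2/\sigma^2$. For images, $R^2$ is proportional to the dimension $d$.

Total variation analyses avoid the exponential, but need a budget linear in the ambient or intrinsic dimension [5, 6]. With scores accurate in $L^p$, every algorithm needs $\widetilde\Omega(\sqrt d)$ evaluations for total variation or Wasserstein accuracy [7]. Practical budgets are far smaller, which raises the following question.

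> *What does an Euler sampler compute when its budget does not grow with the dimension, and can another solver use that budget better?*

We answer it in terms of backward error. Instead of comparing two samples generated from the same seed, we compare the two seeds that generate the same sample. A numerical trajectory is *shadowed* when these seeds are close. This separates the accuracy of the solver from the sensitivity of the noise-to-data map, which is a property of the data.

**Contributions.** We prove the following.

- **Euler is backward stable.** The two seeds are at distance $\widetilde O(\sqrt I/B)$ in root mean square. A deterministic version replaces $I$ by the negative log-likelihood of the individual sample (Theorem 1). For bounded data, an $O(1/B)$ bound holds for every seed (Theorem 2). No Lipschitz constant appears.
- **The error has an explicit time profile.** The profile measures how fast the posterior of the data moves along the trajectory (Theorem 4). Its mean is determined by the optimal training loss and leads to a cube-root timestep density (Section 4.2).
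- **Euler is optimal among all solvers.** For data of radius $\sqrt d$ and budgets up to about $d^{1/4}$, the best worst-case backward error achievable with $B$ evaluations is $\Theta(\sqrt d/B)$. Euler attains it on a fixed grid (Theorem 6).

## 2 Background and Problem Setup

Let $Y\sim\mu$ and $Z\sim\mathcal N(0,I_d)$ be independent. Throughout, we assume $\mathbb E e^{c\|Y\|}<\infty$ for every $c>0$. This covers bounded and sub-Gaussian data, and serves only to define the flow at time zero. The law $\mu$ need not have a density.

Let $X_t=(1-t)Z+tY$ have density $p_t$. The exact flow solves
$$\dot x=u(x,t),\qquad u(x,t)=\mathbb E[Y-Z\mid X_t=x].$$
Fix a terminal time $\bar t\in(0,1)$ and a grid $0=t_0<\dots<t_B=\bar t$. Let $T$ be the exact map from time $0$ to time $\bar t$. Let $S$ be the composition of the Euler updates
$$x_{k+1}=x_k+(t_{k+1}-t_k)u(x_k,t_k).$$
A final denoising step to $t=1$ can be appended to both maps, since it sends equal states to equal samples.

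It is convenient to use the coordinates $r=t/(1-t)$ and $z=x/(1-t)$, in which the interpolant is $Z+rY$. Write $r_k$ and $\bar r$ for the transformed times. Define
$$U(z,r)=-\log\int e^{-\|z-ry\|^2/2}\,\mu(dy),\qquad
\nu_{z,r}(dy)=e^{U(z,r)-\|z-ry\|^2/2}\,\mu(dy).$$
Thus $\nu_{z,r}$ is the posterior of $Y$. Denote its mean, the *denoiser*, by $m(z,r)$, and its covariance by $\Sigma(z,r)$. Since $u=(m-x)/(1-t)$, substitution turns the flow and the Euler update into
$$z'(r)=m(z(r),r),\qquad z_{k+1}=\psi_k(z_k):=z_k+(r_{k+1}-r_k)m(z_k,r_k).\tag{1}$$
The second equation is also the DDIM update [4].

**Problem setup.** Both $S$ and $T$ are bijections of $\mathbb R^d$ (Lemma 10). We seek to bound the *backward error*
$$\mathcal E(x)=\|S^{-1}(x)-T^{-1}(x)\|.$$
More generally, a solver that returns $x$ from a seed $z$ has backward error $\|T^{-1}(x)-z\|$. A typical seed has norm about $\sqrt d$, so an error of $\sqrt d/B$ is a relative error of $1/B$.

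## 3 Shadowing: Few-Step Samples Are Exact Samples

Our bounds use the mutual information and a normalized negative log-likelihood:
$$I=I(Y;X_{\bar t}),\qquad
\mathcal L(x)=-\log\big[(2\pi(1-\bar t)^2)^{d/2}p_{\bar t}(x)\big]=U\Big(\frac{x}{1-\bar t},\bar r\Big)\ge0 .$$

**Theorem 1 (Shadowing).** *Let $R>0$ and $B\ge2$, and suppose $\lambda:=\log(BR\bar r)\in(0,B-1]$. Take $r_1=1/(BR)$ and let $r_1,\dots,r_B$ be a geometric progression.*

*(a) If $\mathbb E\|Y\|^2\le R^2$, then*
$$\big(\mathbb E\,\mathcal E(T(Z))^2\big)^{1/2}\le\frac{6\lambda\sqrt I+1}{B}.$$

*(b) If $\|Y\|\le R$ almost surely, then for every $x\in\mathbb R^d$,*
$$\mathcal E(x)\le\frac{6\lambda\sqrt{\mathcal L(x)}+2}{B}.$$

*(c) Suppose $R=\sqrt d$, $\bar r\ge1$, and $\mu$ is supported on $[-1,1]^d$ and dominates $e^{-d}$ times the uniform law on that cube. Then for every seed $z$,*
$$\mathcal E(S(z))\le\frac{6\lambda\sqrt{\|z\|^2+d\log(15\bar r)}+2}{B}.$$

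Part (a) says that a small change of seed makes Euler an exact sampler. Indeed, $Z'=S^{-1}(T(Z))$ is close to $Z$, and $S(Z')$ has law exactly $p_{\bar t}$. It also says that exact inversion of the $B$-step sampler recovers the true latent code at first order.

The Gaussian channel bound gives $I\le\frac d2\log(1+\bar r^2R^2/d)$. The relative error is therefore $1/B$ up to logarithms. The bound adapts to structure in the data: if $\mu$ has $n$ atoms, then $I\le\log n$ in every dimension.

Parts (b) and (c) apply to the samples that Euler actually produces. Every law on the cube is within total variation distance $e^{-d}$ of one satisfying (c). The next theorem needs no such lower bound on $\mu$, at the price of polynomial dependence on $\bar r$. It also allows an inexact model.

**Theorem 2 (Every seed is shadowed).** *Suppose $\|Y\|\le R$ almost surely, and put $D=\bar rR$. Run Euler on the grid $r_k=\bar r(k/B)^3$ from any seed $z$. Suppose each denoiser value used has error at most $\delta\le R$. Then the output $x$ satisfies*
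$$\|T^{-1}(x)-z\|\le\frac{27\sqrt{D(\|z\|+4D)}}{B}+\bar r\delta .$$

## 4 Why Euler: Three Principles

### 4.1 Numerical principle: the motion of the posterior controls the error

> *Principle I: Local errors are not amplified on the way back to the seed. Their combined effect is bounded by a quantity that telescopes along the trajectory.*

The denoiser is monotone, so inverse Euler steps are nonexpansive. This already gives a version of Assumption (A4) of [1] with no exponential constant.

**Proposition 3 (Acceleration controls backward error).** *For every grid and every exact trajectory,*
$$\mathcal E(x(\bar t))\le\sum_{k=0}^{B-1}\frac1{1-t_{k+1}}\int_{t_k}^{t_{k+1}}(t_{k+1}-t)\,\|\ddot x(t)\|\,dt .$$

This does not by itself give Theorem 1. At a fixed noise level, the root mean square acceleration can be of order $d^{5/4}$ [11]. The further observation is that the acceleration is large in directions of large posterior variance, and inverse Euler steps contract those directions.

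To use this, fix an exact trajectory $z(r)$ and write $\nu_r$, $m_r$, $\Sigma_r$ for the quantities along it. Set
$$V_r=\operatorname{tr}\Sigma_r,\qquad \varepsilon_r=z(r)-rm_r,\qquad
J_r=\operatorname{Var}_{\nu_r}\Big(\frac{d}{dr}\log\frac{d\nu_r}{d\mu}\Big).$$
Here $\varepsilon_r$ is the predicted noise and $J_r$ is the Fisher information of the curve of posteriors. Define the nondecreasing *cumulative profile*
$$\Phi(r)=\int_0^r v\big(V_v+\tfrac12J_v\big)\,dv .$$

**Theorem 4 (Pathwise error bound).** *For any grid, let $\eta_k=r_{k+1}/r_k-1$ for $k\ge1$. Every exact trajectory, with terminal sample $x$, satisfies*
$$\mathcal E(x)\le\int_0^{r_1}\|m_r-\mathbb EY\|\,dr+\Big(\sum_{k=1}^{B-1}\eta_k^2\,[\Phi(r_{k+1})-\Phi(r_k)]\Big)^{1/2}.\tag{2}$$
*Moreover,*
$$\Phi(r)=2\int_0^r vV_v\,dv+\frac{\|z(0)\|^2-\|\varepsilon_r\|^2}{4}-\frac{r^2V_r}{2}\le 2U(z(r),r).\tag{3}$$

There is no restriction on the step sizes and no remainder term. In particular, the bound holds when a step jumps over a sharp turn of the trajectory. The proof is in App. B.1.

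### 4.2 Variational principle: the training loss determines the grid

> *Principle II: The mean profile depends only on the optimal denoising loss. Minimizing the resulting bound gives a cube-root timestep density.*

Let $M(r)=\mathbb E\|Y-m(Z+rY,r)\|^2$. The optimal flow matching loss at time $t$ is $M(r)/(1-t)^2$.

**Proposition 5 (Mean profile).** *For a Gaussian seed,*
$$\bar\Phi(r):=\mathbb E\Phi(r)=2\int_0^r vM(v)\,dv-\tfrac14r^2M(r),\qquad \bar\Phi(\bar r)\le2I .$$
*If $\mathbb E\|Y\|^2\le R^2$, then every grid satisfies*
$$\big(\mathbb E\,\mathcal E(T(Z))^2\big)^{1/2}\le r_1R+\Big(\sum_{k=1}^{B-1}\eta_k^2\,[\bar\Phi(r_{k+1})-\bar\Phi(r_k)]\Big)^{1/2}.\tag{4}$$

Thus the bound can be optimized without simulating any trajectory. Fix $r_1$, and place the remaining points at the quantiles of a positive continuous density $\rho$ in $\log r$. If $M$ is positive and $C^1$, then $B^2$ times the sum in (4) is a Riemann sum converging to
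$$\int\frac{\Omega}{\rho^2}\,d\log r,\qquad \Omega(r)=\tfrac32r^2M(r)-\tfrac14r^3M'(r).$$
By Hölder's inequality, the minimizer is $\rho\propto\Omega^{1/3}$. This is the case $\beta=2$ of the variational family in [1], with a different importance profile.

### 4.3 Minimax principle: no solver uses the budget better

> *Principle III: In high dimension, higher order and online adaptivity do not improve the worst-case backward error.*

A *$B$-query solver* is any randomized algorithm of the following form. It is given $z$, $R$, and $\bar t$. It evaluates a model $\widehat m$ at $B$ adaptively chosen points of $\mathbb R^d\times[0,\infty)$, and returns a point $x$. Its computation is unrestricted. We call the model *$L$-accurate* if $\|\widehat m-m\|\le Re^{-L}$ everywhere.

**Theorem 6 (Euler is minimax optimal).** *There are $c,C>0$, depending only on $\bar t$, with the following property. Let $R=\sqrt d$, let $\frac12\sqrt d\le\|z\|\le2\sqrt d$, and let $L\ge\log(3d)$. If $1\le B\le c(d/L)^{1/4}$, then*
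$$c\,\frac{\sqrt d}{B}\le\inf_{\text{solver}}\ \sup_{\mu,\widehat m}\ \mathbb E\|T^{-1}(x)-z\|\le C\,\frac{\sqrt d}{B}.$$
*The infimum is over $B$-query solvers. The supremum is over laws supported in the ball of radius $R$ and $L$-accurate models. Euler on the grid of Theorem 2 attains the upper bound.*

See Theorem 13 for a detailed version. For fixed $B$, the lower bound holds even at precision $e^{-\Omega(d)}$. The hard trajectory makes about $4B$ turns in hidden orthogonal directions, and $B$ evaluations cannot reveal enough of them.

## 5 Consequences for the Forward Error

A backward error bound becomes a bound on samples once the sensitivity of the map is controlled. We give two instances.

**Corollary 7 (Well-conditioned data).** *In the setting of Theorem 1(a),*
$$W_2(\operatorname{Law}S(Z),p_{\bar t})\le\big(\mathbb E\|S(Z)-T(Z)\|^2\big)^{1/2}\le \operatorname{Lip}(S)\,\frac{6\lambda\sqrt I+1}{B}.$$
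*Here $\log\operatorname{Lip}(S)\le\sum_k(t_{k+1}-t_k)\sup_x\lambda_{\max}(\nabla u(x,t_k))$. If $\mu$ is $\kappa$-strongly log-concave, then $\operatorname{Lip}(S)\le\max\{1,\kappa^{-1/2}\}$.*

First-order convergence therefore needs only a one-sided bound on the Jacobian, and its dimension dependence is through $I$. In fixed dimension, even that bound can be dropped.

**Corollary 8 (Arbitrary bounded data).** *In the setting of Theorem 2, take $\delta=0$. Let $\varrho>0$ and suppose $b:=27\sqrt{D(\varrho+4D)}/B\le1$. Then for every $a>0$,*
$$\mathbb P\big(\|Z\|\le\varrho,\ \|S(Z)-T(Z)\|>a\big)\le 2\,\big(4(\varrho+D+2)\big)^d\,\frac ba .$$

For planar targets, such as the synthetic examples of [1], this replaces the Grönwall factor $e^{D^2/2}$ by a cubic polynomial in $D$ whenever the support is bounded.

## 6 Conclusion

We asked what a few Euler steps compute in high dimension. They compute an exact sample of the flow from a nearby seed. The distance between the seeds is first order in the step size and is controlled by the information in the sample. For worst-case seeds and few evaluations, no solver has a better rate. A large error in the sample therefore requires a sensitive noise-to-data map.

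# Appendix

App. A compares our results with earlier work and states their limitations. App. B contains the proofs.

## A Related Work

**Convergence of deterministic samplers.** Euler and DDIM have total variation error $\widetilde O(d/B)$ [5], where $d$ can be replaced by an intrinsic dimension [6]. A more elaborate adaptive sampler attains the optimal $\widetilde O(\sqrt d)$ query complexity [7, 8]. In Wasserstein distance, the rate $\widetilde O(\sqrt d/B)$ is known for weakly log-concave data, through one-sided, two-sided, and temporal Lipschitz estimates [9]. The direct stability analysis of [10] covers bounded data with exponentially large constants.

**Backward error and inversion.** Backward stability and shadowing are classical ideas [16, 17]. The backward error analyses in [1, 13] concern a different object, the leading perturbation of the vector field or density equation for small steps.

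The closest formulation to ours is due to Tong et al. [12]. They train time grids with a loss that lets the few-step solver move its seed inside a ball, and their Theorem 1 assumes this loss vanishes. For Euler with the exact field, our Theorem 1 proves that the required seeds exist and bounds their distance. Invertibility of DDIM with the exact denoiser, and convexity of one inverse step, are known [14, 15].

**Implicit Euler for convex energies.** Inverse Euler steps are proximal steps. For a fixed convex energy, Rulla [18] and Nochetto, Savaré, and Verdi [19] obtain first-order convergence without smoothness by comparing squared errors with energy gaps. We borrow that strategy. Here the energy changes with time, at a rate that can be large. The new ingredient is Lemma 12, which together with (3) controls this time dependence along every trajectory.

**Information-based schedules.** Entropic time is proposed in [21]. For stochastic samplers, [22, 23] derive guarantees and schedules from the denoising loss. The relation between that loss and mutual information is the I-MMSE formula [20].

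**Oracle lower bounds.** Hiding orthogonal directions goes back to Nemirovski and Yudin [24]. Random offsets that prevent ties between affine pieces are used in [25]. Our construction realizes these devices with a posterior mean and shows that the resulting flow is well conditioned.

**Positioning.** To our knowledge, Theorems 1 and 2 are the first guarantees for deterministic Euler sampling of general data that are both first order and dimension-free per coordinate. Theorem 6 appears to be the first result showing that Euler is optimal among all solvers.

**Limitations.** Small backward error alone does not imply closeness in distribution, since a nearby seed may be atypical. Our reference is the exact flow of a data law. Model error is measured at the evaluated points, and guided fields are not covered. The cube-root density minimizes our bound, which need not equal the true error. The hard law in Theorem 6 depends on the seed, and the proof uses finite precision. We do not claim that Euler is optimal among all solvers on average over Gaussian seeds.

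## B Theoretical Results and Proofs

### B.1 Principle I: The pathwise bound

The moment assumption makes $U$ and $m$ smooth on $\mathbb R^d\times[0,\infty)$. With $\varepsilon=z-rm$ and $V=\operatorname{tr}\Sigma$, direct computation gives
$$\nabla_zm=r\Sigma\succeq0,\qquad\nabla_zU=\varepsilon,\qquad\partial_rU=rV-\langle\varepsilon,m\rangle,\tag{5}$$
$$\mathrm{KL}(\nu_{z,r}\|\mu)=U-\tfrac12\|\varepsilon\|^2-\tfrac12r^2V.\tag{6}$$
Along an exact trajectory, write $U_r=U(z(r),r)$. Primes denote derivatives along the trajectory.

**Lemma 9 (Trajectory identities).** *We have*
$$U_r'=rV_r,\qquad rJ_r=-\tfrac12(\|\varepsilon_r\|^2)'-r^2V_r'.\tag{7}$$
*Consequently, (3) holds.*

*Proof.* The first identity follows from (5) and $z'=m$. It gives
$$\frac d{dr}\log\frac{d\nu_r}{d\mu}(y)=rV_r+Q(y),\qquad Q(y)=\langle\varepsilon_r,y-m_r\rangle-r\|y-m_r\|^2.$$
Hence $m_r'=\operatorname{Cov}_{\nu_r}(y,Q)$ and $V_r'=\operatorname{Cov}_{\nu_r}(\|y-m_r\|^2,Q)$. It follows that
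$$J_r=\operatorname{Var}_{\nu_r}Q=\langle\varepsilon_r,m_r'\rangle-rV_r'.$$
Since $\varepsilon_r'=-rm_r'$, this is the second identity.

Integrating it by parts, with $\varepsilon_0=z(0)$, yields
$$\int_0^r vJ_v\,dv=\tfrac12\big(\|z(0)\|^2-\|\varepsilon_r\|^2\big)-r^2V_r+2\int_0^r vV_v\,dv .$$
This proves the equality in (3). The inequality follows from $\int_0^r vV_v\,dv=U_r-\frac12\|z(0)\|^2$. ∎

**Lemma 10 (Nonexpansive inverses).** *Each $\psi_k$, and each flow map $z(0)\mapsto z(r)$, is a bijection with a $1$-Lipschitz inverse. The flow sends the law of $Z$ to that of $Z+rY$. Moreover, any points $w_0,\dots,w_B$ satisfy*
$$\|S^{-1}((1-\bar t)w_B)-w_0\|\le\sum_{k=0}^{B-1}\|w_{k+1}-\psi_k(w_k)\|.\tag{8}$$

*Proof.* By (5), $\psi_k$ is the gradient of a $1$-strongly convex function, which proves the claim for $\psi_k$. Let $z_k$ be the Euler iterates ending at $w_B$. Then
$$\|z_k-w_k\|\le\|z_{k+1}-\psi_k(w_k)\|\le\|z_{k+1}-w_{k+1}\|+\|w_{k+1}-\psi_k(w_k)\|,$$
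and summing gives (8).

Exact solutions exist locally by smoothness. By (6) and Jensen's inequality, $\|z-rm\|^2\le2U\le\mathbb E\|z-rY\|^2$. So $m$ grows at most linearly in $z$, locally uniformly in $r>0$, and solutions extend forward for all time.

By monotonicity of $m$, the distance between two solutions is nondecreasing in $r$. A solution run backward therefore stays within bounded distance of a reference solution and extends to $r=0$. This proves bijectivity and the Lipschitz bound.

Finally, the log-determinant of the flow Jacobian has derivative $\operatorname{div}m=rV_r=U_r'$. For a Gaussian seed, $z(r)$ thus has density $(2\pi)^{-d/2}e^{-U(\cdot,r)}$, which is the density of $Z+rY$. ∎

*Proof of Proposition 3.* Apply (8) with $w_k=z(r_k)$. By Taylor's formula,
$$(1-t_{k+1})\big(w_{k+1}-\psi_k(w_k)\big)=\int_{t_k}^{t_{k+1}}(t_{k+1}-t)\ddot x(t)\,dt.\qquad∎$$

The next lemma extends monotonicity to posteriors at different times.

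**Lemma 11 (Approximate monotonicity).** *For an exact trajectory, $0<s\le r$, and any $w\in\mathbb R^d$,*
$$s\,\langle m(w,s)-m_r,\ w-z(s)\rangle\ge-\mathrm{KL}(\nu_r\|\nu_s).$$

*Proof.* Put $\widehat\nu=\nu_{w,s}$. The function $\log(d\widehat\nu/d\nu_s)(y)$ equals $s\langle w-z(s),y\rangle$ plus a constant. The left side is therefore its mean under $\widehat\nu$ minus its mean under $\nu_r$. This difference equals
$$\mathrm{KL}(\widehat\nu\|\nu_s)+\mathrm{KL}(\nu_r\|\widehat\nu)-\mathrm{KL}(\nu_r\|\nu_s),$$
and the first two terms are nonnegative. ∎

In general, Fisher information along a curve does not control the relative entropy between its endpoints. Along the flow, it does.

**Lemma 12 (Relative entropy along the flow).** *For every exact trajectory and all $s,h>0$,*
$$\frac2s\int_s^{s+h}\mathrm{KL}(\nu_r\|\nu_s)\,dr\le\frac{h^2}{s^2}\,[\Phi(s+h)-\Phi(s)].$$

*Proof.* Let $r\ge s$. From the definition of the posteriors,
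$$\mathrm{KL}(\nu_r\|\nu_s)=U_r-U_s-\tfrac12(r^2-s^2)V_r+\tfrac12\big(\|z(s)-sm_r\|^2-\|\varepsilon_r\|^2\big).$$
Since $(z(v)/v)'=-\varepsilon_v/v^2$, we have
$$z(s)-sm_r=\frac sr\,\varepsilon_r+\int_s^r\frac s{v^2}\,\varepsilon_v\,dv .$$
The weights on the right are nonnegative and have total mass one. Jensen's inequality and $U_v'=vV_v$ now give
$$\mathrm{KL}(\nu_r\|\nu_s)\le\int_s^r\Big[v(V_v-V_r)+\frac s{2v^2}\big(\|\varepsilon_v\|^2-\|\varepsilon_r\|^2\big)\Big]dv .$$

Write each difference as an integral of a derivative, exchange the integrals, and use (7). The right side becomes
$$\int_s^r\Big[-\frac{v^2-s^2}2V_v'-\frac{v-s}{2v}(\|\varepsilon_v\|^2)'\Big]dv
=\int_s^r\Big[(v-s)J_v+\frac{(v-s)^2}2V_v'\Big]dv .$$
Integrating the last term by parts and using $V\ge0$, we obtain
$$\mathrm{KL}(\nu_r\|\nu_s)\le\int_s^r(v-s)J_v\,dv+\frac{(r-s)^2}{2}V_r .$$

Now integrate over $r\in[s,s+h]$. Since $(v-s)(s+h-v)\le h^2/4$,
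$$\frac2s\int_s^{s+h}\mathrm{KL}(\nu_r\|\nu_s)\,dr\le\frac{h^2}{s}\int_s^{s+h}\big(\tfrac12J_v+V_v\big)\,dv .$$
The claim follows because $v/s\ge1$ on this interval. ∎

*Proof of Theorem 4.* Let $z_k$ be the Euler iterates ending at $z(\bar r)$, and put $e_k=z_k-z(r_k)$. Then $e_B=0$, $\|e_0\|=\mathcal E(x)$, and
$$e_{k+1}=e_k+\int_{r_k}^{r_{k+1}}\big(m(z_k,r_k)-m_r\big)\,dr.\tag{9}$$
For $k\ge1$, expand the square and discard the squared norm of the integral. Lemmas 11 and 12 give
$$\|e_k\|^2-\|e_{k+1}\|^2\le\frac2{r_k}\int_{r_k}^{r_{k+1}}\mathrm{KL}(\nu_r\|\nu_{r_k})\,dr\le\eta_k^2[\Phi(r_{k+1})-\Phi(r_k)].$$
Summing bounds $\|e_1\|^2$ by the sum in (2). For $k=0$, apply the triangle inequality to (9), with $m(\cdot,0)=\mathbb EY$. This proves (2), and (3) was proved in Lemma 9. ∎

### B.2 Principle II: Averaging and explicit grids

*Proof of Proposition 5.* By Lemma 10, $z(r)$ has the law of $Z+rY$. Hence $\mathbb EV_r=M(r)$. The posterior mean and total variance of $Z$ are $\varepsilon_r$ and $r^2V_r$, so $\mathbb E\|\varepsilon_r\|^2=d-r^2M(r)$. Taking expectations in (3) gives the formula for $\bar\Phi$.

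By (6) and (7),
$$I=\mathbb EU_{\bar r}-\frac d2=\int_0^{\bar r}vM(v)\,dv,$$
so $\bar\Phi(\bar r)\le2I$. Finally, $\mathbb E\|m_r-\mathbb EY\|^2\le R^2$, and Minkowski's inequality applied to (2) gives (4). ∎

*Proof of Theorem 1.* On the geometric grid,
$$\eta_k=e^{\lambda/(B-1)}-1\le\frac{2\lambda}{B-1}\le\frac{4\lambda}B .$$
Part (a) follows from (4), $\bar\Phi(\bar r)\le2I$, and $4\sqrt2<6$.

For (b), the first term in (2) is at most $2r_1R=2/B$, and (3) gives $\Phi(\bar r)\le2\mathcal L(x)$.

For (c), every denoiser value lies in the cube. By (1), $z_B=z+\bar r\bar y$ for some $\bar y$ in the cube. Choose a subcube of side $1/\bar r$ containing $\bar y$. Its $\mu$-mass is at least $e^{-d}(2\bar r)^{-d}$, and its points satisfy $\|z_B-\bar ry\|\le\|z\|+\sqrt d$. Therefore
$$\mathcal L(S(z))\le d+d\log(2\bar r)+\tfrac12(\|z\|+\sqrt d)^2\le\|z\|^2+d\log(15\bar r).$$
Now apply (b). ∎

*Proof of Theorem 2.* By (8), $\|S^{-1}(x)-z\|\le\bar r\delta$. It remains to bound $\mathcal E(x)$.

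Let $z(\cdot)$ be the exact trajectory with terminal sample $x$, and put $A=D(\|z(0)\|+D)$. This trajectory moves by at most $D$, and the computed one by at most $2D$. Hence $A\le D(\|z\|+4D)$.

We have $V_r\le R^2$ and $\|z(0)-\varepsilon_r\|\le2rR$. Also,
$$\|z(0)\|^2-\|\varepsilon_r\|^2\le2\langle z(0),z(0)-\varepsilon_r\rangle .$$
Thus (3) gives
$$\Phi(r)\le r^2R^2+rR\|z(0)\|\le Ar/\bar r .$$

For $k\ge1$ and $r\in[r_k,r_{k+1}]$,
$$\eta_k=(1+1/k)^3-1\le\frac{14}{k+1}\le\frac{14}B\Big(\frac{\bar r}r\Big)^{1/3}.$$
Integration by parts then bounds the sum in (2) by
$$\frac{196}{B^2}\int_0^{\bar r}\Big(\frac{\bar r}r\Big)^{2/3}d\Phi(r)
=\frac{196}{B^2}\Big[\Phi(\bar r)+\frac23\int_0^{\bar r}\frac{\bar r^{2/3}\Phi(r)}{r^{5/3}}\,dr\Big]\le\frac{588A}{B^2}.$$
The first term in (2) is at most $2D/B^3\le2\sqrt A/B$. Since $\sqrt{588}+2<27$, the theorem follows. ∎

**Remark (Sharpness for Gaussian seeds).** Let $\mu=\mathcal N(0,I_d)$ and $\theta_k=\arctan r_k$. Then $m=rz/(1+r^2)$, and (1) gives $S=\prod_k\cos(\theta_{k+1}-\theta_k)\cdot T$. Since $\cos\theta\le e^{-\theta^2/2}$ on $[0,\pi/2)$, every grid satisfies
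$$\mathcal E(T(z))\ge\frac{(\arctan\bar r)^2}{2B}\,\|z\|.$$
Here $I=\frac d2\log(1+\bar r^2)$. So Theorem 1(a) is sharp up to logarithms for $\bar r\ge1$, even if the grid may depend on the seed.

### B.3 Principle III: A lower bound for all solvers

#### B.3.1 The main theorem

**Theorem 13 (Query lower bound).** *There is an absolute constant $C$ with the following property. Fix a seed $z$, a radius $R$, and $L\ge1$. Put $D_0=\min\{\bar rR,\|z\|/8\}$, and suppose*
$$d\ge CB\log(2B),\qquad D_0\ge CB^2\sqrt{L+\log B}.$$
*For every $B$-query solver, there are a law on $4B+1$ points in the ball of radius $R$ and an $L$-accurate model such that, with probability at least $1/2$,*
$$\|T^{-1}(x)-z\|\ge\frac{D_0}{40B}\qquad\text{and}\qquad\|x-T(z)\|\ge(1-\bar t)\frac{D_0}{20B}.$$

#### B.3.2 Proofs

Replacing $Y$ by $\bar rY$ and $r$ by $r/\bar r$ leaves the trajectories in (1) unchanged. We may therefore take $\bar r=1$ and construct a law in the ball of radius $D_0$. Outputs are written in the $z$ coordinate.

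We draw the instance at random and show that each deterministic solver fails with probability at least $1/2$. Averaging then gives a fixed hard instance for any randomized solver.

**The data.** Set
$$N=4B,\qquad\alpha=\frac{D_0}{\sqrt N},\qquad\zeta=\frac{\|z\|}{\sqrt N}\ge8\alpha,\qquad\tau_i=\frac iN,$$
$$L'=L+\log(2N),\qquad\Lambda=256N^2L',\qquad\Lambda'=\Lambda+\log(N+1).$$
Choose $N$ orthonormal vectors whose sum is $z/\zeta$. Apply a uniformly random orthogonal map fixing $z$, and call the resulting vectors $f_1,\dots,f_N$. Independently, draw $\omega_0,\dots,\omega_N$ i.i.d. uniformly from $[0,\Lambda]$. The atoms and their masses are
$$y_j=\alpha\sum_{i\le j}f_i,\qquad
\mu(\{y_j\})\propto\exp\Big(\omega_j-\sum_{i\le j}\big(\tau_i\alpha\zeta-\tfrac12\tau_i^2\alpha^2\big)\Big),\qquad 0\le j\le N .$$

**The model.** At a query $(w,r)$, the unnormalized posterior log-weight of atom $j$ is
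$$\ell_j=\omega_j-\sum_{i\le j}\big(\tau_i\alpha\zeta-\tfrac12\tau_i^2\alpha^2\big)+r\langle w,y_j\rangle-\tfrac12r^2j\alpha^2.$$
Call $j$ *active* if $\ell_j>\max_i\ell_i-L'$. Let $\widehat m(w,r)$ be the mean of the posterior conditioned on the active atoms. The discarded mass is at most $Ne^{-L'}$, so
$$\|\widehat m-m\|\le2D_0Ne^{-L'}=D_0e^{-L}.$$
Thus the model is $L$-accurate.

We first show that seeds near $z$ are sent near the point
$$z^\star=z+\alpha\sum_{i=1}^N(1-\tau_i)f_i .$$

**Lemma 14 (The instance is well conditioned).** *For every realization and every $\xi\in\mathbb R^d$, the exact trajectory from $z+\xi$ satisfies*
$$\|z(1)-z^\star\|\le2\|\xi\|+\sqrt{\Lambda'}.$$

*Proof.* Write $z(r)=z+\xi+\alpha\sum_ia_i(r)f_i$, where $a_i(0)=0$ and $a_i'=\nu_r(\{y_j:j\ge i\})$. Put $b_i=a_i-(r-\tau_i)_+$ and $\xi_i=\langle\xi,f_i\rangle$. For $r\ne\tau_i$, we have $|b_i'|\le1$ and $(r-\tau_i)b_i'\le0$.

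Along the trajectory, $\ell_j=\omega_j+\sum_{i\le j}G_i$, with
$$G_i=(r-\tau_i)\,\alpha\big(\zeta-\tfrac12(r+\tau_i)\alpha\big)+r\alpha\xi_i+r\alpha^2a_i .$$
The posterior mean of $\ell_j$ equals $\log\sum_je^{\ell_j}$ minus the posterior entropy. It is therefore at least $\ell_{j^\star}-\log(N+1)$, where $j^\star=\#\{i:\tau_i<r\}$. Since $0\le\omega_j\le\Lambda$, this gives
$$-\sum_iG_ib_i'\le\Lambda'.$$
The sign of $b_i'$, together with $r\le1$ and $\zeta\ge8\alpha$, gives
$$-G_ib_i'\ge\big(7\alpha^2|r-\tau_i|-\alpha|\xi_i|-\alpha^2|b_i|\big)\,|b_i'|.$$

Let $W_i=\int_0^1|b_i'|\,dr$. Since $|b_i'|\le1$, the integral $\int_0^1|r-\tau_i||b_i'|\,dr$ is at least that of $|r-\tau_i|$ over the interval of length $W_i$ centered at $\tau_i$, namely $W_i^2/4$. Also $\int_0^1|b_i||b_i'|\,dr\le W_i^2/2$. Integrating the two displays and using Cauchy–Schwarz,
$$\tfrac54\alpha^2\|W\|^2\le\Lambda'+\alpha\|\xi\|\|W\|.$$
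Hence $\alpha\|W\|\le\|\xi\|+\sqrt{\Lambda'}$. The claim follows from $z(1)-z^\star=\xi+\alpha\sum_ib_i(1)f_i$ and $|b_i(1)|\le W_i$. ∎

To handle adaptivity, define a *pattern* to be a sequence $P=(P_1,\dots,P_B)$ of disjoint subsets of $\{0,\dots,N\}$ with total size at most $2B$. Choosing the sizes and then the elements, the number of patterns is at most
$$\binom{3B}{B}(N+1)^{2B}\le(32N^2)^B.\tag{10}$$

In the *simulated run* for $P$, query $k$ is answered by applying the rule for $\widehat m$ to the atoms in $P_1\cup\dots\cup P_k$ only. If this set is empty, the answer is zero. Simulated runs have two properties.

- Query $k$ depends only on the pairs $(y_j,\omega_j)$ with $j\in P_1\cup\dots\cup P_{k-1}$. The output $w_P$ depends only on the pairs indexed by $P$.
- Suppose that in the true run, $P_i$ is the set of atoms first active at query $i$, for each $i<k$. Then the first $k$ queries of the two runs agree. If this holds for all $i\le B$, the outputs agree.

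The second property follows by induction, because removing inactive atoms does not change an answer.

**Lemma 15 (Few atoms are seen).** *With probability at least $3/4$, fewer than $2B$ atoms are ever active in the true run.*

*Proof.* Suppose otherwise. Record the sets of newly active atoms until their total size reaches $2B$, truncating the last set and leaving later sets empty. This gives a pattern $P$ of size exactly $2B$. For every $k$, the atoms of $P_k$ have log-weights within $L'$ of each other at simulated query $k$.

Now fix any pattern of size $2B$. Condition on the vectors $f_i$, on the offsets indexed by $P_1,\dots,P_{k-1}$, and on one offset indexed by $P_k$. Simulated query $k$ is then fixed. Each remaining offset of $P_k$ must fall in a given interval of length $2L'$. This has probability at most $p=2L'/\Lambda=1/(128N^2)$, independently for each offset.

Multiplying over $k$ bounds the probability for this pattern by $p^{\sum_k(|P_k|-1)_+}\le p^B$. By (10), the total probability is at most $4^{-B}$. ∎

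**Lemma 16 (Few atoms do not locate the endpoint).** *With probability at least $3/4$, every pattern of size less than $2B$ satisfies $\|w_P-z^\star\|\ge D_0/(10B)$.*

*Proof.* Fix such a pattern. Let $\mathcal V$ be the span of $z$ and the atoms indexed by $P$. Since $z$ is proportional to $y_N$, this space consists of the vectors $\sum_ic_if_i$ whose coefficients are constant on each of at most $2B$ consecutive blocks.

Let $n_1,n_2,\dots$ be the block lengths, and let $g$ be the component of $z^\star$ orthogonal to $\mathcal V$. The coefficients of $z^\star$ form an arithmetic progression with increment $-\alpha/N$. By convexity of $n\mapsto n^3$,
$$\|g\|^2=\frac{\alpha^2}{N^2}\sum_l\frac{n_l^3-n_l}{12}\ge\frac{D_0^2}{12}\Big(\frac1{4B^2}-\frac1{N^2}\Big)=\frac{D_0^2}{64B^2}.$$

Condition on the pairs $(y_j,\omega_j)$ indexed by $P$. Then $\mathcal V$ and $w_P$ are fixed. By rotation invariance, $g/\|g\|$ is uniform on the unit sphere of $\mathcal V^\perp$, which has dimension at least $d-2B$.

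For a uniform unit vector $\theta\in\mathbb R^n$ and a fixed unit vector $v$, the spherical cap bound states that $\mathbb P(\langle\theta,v\rangle\ge\frac12)\le e^{-n/8}$ [26, Lemma 2.2]. Let $w_P^\perp$ be the projection of $w_P$ onto $\mathcal V^\perp$. Except with probability $e^{-(d-2B)/8}$, we have $\langle g,w_P^\perp\rangle\le\frac12\|g\|\|w_P^\perp\|$. In that case
$$\|w_P-z^\star\|\ge\|w_P^\perp-g\|\ge\frac{\sqrt3}2\|g\|\ge\frac{D_0}{10B}.$$
A union bound using (10) and $d\ge CB\log(2B)$ completes the proof. ∎

*Proof of Theorem 13.* With probability at least $1/2$, the events of Lemmas 15 and 16 both occur. The true output $w$ is then $w_P$ for a pattern of size less than $2B$, so $\|w-z^\star\|\ge D_0/(10B)$.

Since $\Lambda'=O(B^2(L+\log B))$, the assumption on $D_0$ gives $\sqrt{\Lambda'}\le D_0/(20B)$ for large enough $C$. Let $z+\xi$ be the exact seed of $w$. Lemma 14 gives
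$$\frac{D_0}{10B}\le2\|\xi\|+\frac{D_0}{20B},$$
which is the backward error bound. Lemma 14 with $\xi=0$ shows that $w$ is at distance at least $D_0/(20B)$ from the exact endpoint of $z$. Returning to the $x$ coordinate gives the forward bound. ∎

*Proof of Theorem 6.* Here $D_0\ge\min\{\bar r,1/16\}\sqrt d$ and $\log B\le L$. The hypotheses of Theorem 13 thus hold when $c$ is small enough, which gives the lower bound. For the upper bound, apply Theorem 2 with $\delta=Re^{-L}$, and note that $e^{-L}\le1/B$. ∎

### B.4 Forward error bounds

*Proof of Corollary 7.* Put $Z'=S^{-1}(T(Z))$. Then $S(Z)-T(Z)=S(Z)-S(Z')$, so the first claim follows from Theorem 1(a) and $T(Z)\sim p_{\bar t}$.

By (1) and (5), the Jacobian $I_d+(t_{k+1}-t_k)\nabla u$ of each Euler step is symmetric and positive definite. Its norm is therefore its largest eigenvalue, which gives the bound on $\log\operatorname{Lip}(S)$.

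If $\mu$ is $\kappa$-strongly log-concave, then $\nu_{z,r}$ is $(\kappa+r^2)$-strongly log-concave. The Brascamp–Lieb inequality [27] gives $\Sigma\preceq(\kappa+r^2)^{-1}I_d$. By Cauchy–Schwarz,
$$\operatorname{Lip}(\psi_k)\le\frac{\kappa+r_kr_{k+1}}{\kappa+r_k^2}\le\sqrt{\frac{\kappa+r_{k+1}^2}{\kappa+r_k^2}}.$$
The product telescopes, so
$$\operatorname{Lip}(S)\le\frac{\sqrt{1+\bar r^2/\kappa}}{1+\bar r}\le\max\{1,\kappa^{-1/2}\}.\qquad∎$$

*Proof of Corollary 8.* Let $\widetilde T=T/(1-\bar t)$. This map moves points by at most $D$ and has a $1$-Lipschitz inverse. Take a maximal $4b$-separated set $v_1,\dots,v_n$ among the seeds in the event. The open balls of radius $2b$ around these points are disjoint.

By Theorem 2, $S(v_i)=T(v_i')$ with $\|v_i'-v_i\|\le b$. The image under $\widetilde T$ of the segment from $v_i$ to $v_i'$ is a curve whose endpoints are more than $a$ apart. It therefore contains the centers of at least $a/(2b)$ disjoint open balls of radius $b$.

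Since $\widetilde T^{-1}$ is $1$-Lipschitz, these balls lie in the image of the ball of radius $2b$ around $v_i$. They are thus disjoint across $i$, and all lie in the ball of radius $\varrho+D+2$ around the origin. Comparing volumes,
$$n\,\frac a{2b}\,b^d\le(\varrho+D+2)^d .$$
By maximality, the event is covered by $n$ balls of radius $4b$. Each has Gaussian measure at most $(4b)^d$, and the claim follows. ∎
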